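# TWO LATENT ROUNDS CAN BE WORTH ANY POLYNOMIAL NUMBER OF MASKED ROUNDS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

An iterative model can build only on what it keeps. Masked diffusion models (MDMs) keep tokens, whereas latent-state MDMs keep hidden states. When each round is a polynomial-size circuit of depth $d$, recent work separates the two on parity: $\lceil\log_2 n\rceil$ latent rounds suffice, while a constant number of rewritable tokens needs $\Omega(n^{1/(d+1)})$ rounds. Here we show that the gap can be any polynomial. For every fixed $k\ge2$, some task takes **two** latent rounds but $\widetilde\Theta(n^k/a^q+n/q)$ rounds with $q$ rewritable tokens over $a$ symbols, throughout $3\le q\le n$. The lower bound holds for token models of every polynomial size, even if they sample. No superpolynomial gap of this kind exists. An explicit task has the same curve with $k=2$ and takes sublogarithmically many latent rounds. We also determine the cost of parity itself. With $T$ rounds and $R$ token edits, the threshold is $R\log(2Tq/R)=\Theta(n/\log^{d-1}n)$, and the optimal number of latent rounds is $(1+o(1))\log n/(d\log\log n)$. All results are unconditional in the circuit model.

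## 1 INTRODUCTION

"*It's a poor sort of memory that only works backwards.*"
Lewis Carroll

An MDM generates by passing a partly filled canvas through the same network many times. Its computational power depends on the number of passes, the size of the canvas, and whether tokens may be revised (Svete & Sabharwal, 2026; Jiang et al., 2026; Zhang et al., 2026). *Rethinking Reasoning Through Masks* (Anonymous, 2026), which we call RRM, compares this design with a Latent-State MDM (LS-MDM) that retains hidden states between passes.

The main theorem of RRM concerns parity. With $T$ rounds and $q$ writable positions, it requires $Tq=\Omega(n^{1/(d+1)})$ with revision and $q\log(2T)=\Omega(n^{1/(d+1)})$ without it. An LS-MDM finishes in $\lceil\log_2n\rceil$ rounds.

Known circuit lower bounds raise $n^{1/(d+1)}$ to $n/\mathrm{polylog}\,n$ (Chattopadhyay & Santhanam, 2012; Håstad, 2014), but that route cannot pass $n$. One rewritable token computes parity in $n$ rounds. Changing the task does not help an argument that only counts trajectories, because $n$ rounds already give every input its own trajectory. This leaves the size of the latent advantage open:

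*How many token rounds can it take*
*to replace a few latent ones?*

We prove that replacing two latent rounds can take $n^k$ token rounds, for any fixed $k$. The task is to compute a short key, look it up in a table, and verify some checksums. A token model may be large enough to contain the table. If the key does not fit on its canvas, it must still spend rounds going through the entries. We find the whole tradeoff between rounds and tokens for this task, up to logarithmic factors. We also replace all three lines of RRM's theorem by matching upper and lower bounds.

| | RRM | This paper |
|---|---|---|
| Latent versus token rounds, $q=O(1)$ | $\lceil\log n\rceil$ versus $\Omega(n^{1/(d+1)})$ | $2$ versus $\Omega(n^k)$, any fixed $k$ |
| Parity without revision: $q\log(2T)$ | $\Omega(n^{1/(d+1)})$ | $\Theta(n/\log^{d-1}n)$ |
| Parity with revision: $Tq$ | $\Omega(n^{1/(d+1)})$ | $\Theta(n/\log^{d-1}n)$ |
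| Parity, latent rounds | at most $\lceil\log n\rceil$ | $(1+o(1))\log n/(d\log\log n)$ |

Section A discusses earlier work and identifies the ideas we borrow.

## 2 BACKGROUND

We use the round model of RRM. The $n$ input bits are always readable. The canvas has $q=P+m$ cells, of which $P$ are padding and $m$ are output. Our tasks have $m=1$. A cell holds a mask $\perp$ or a token from a fixed vocabulary $V\supseteq\{0,1\}$, so there are $a=|V|+1$ symbols. One round, including its planner, is a polynomial-size AND/OR circuit of fixed depth $d\ge2$. This abstracts a constant-precision Transformer (Li et al., 2024).

In $\mathrm{MDM}_{\mathrm{mono}}$ a cell changes at most once. In $\mathrm{MDM}_{\mathrm{rev}}$ it may change in every round. Our LS-MDMs use one latent bit per position and no padding, and they do no computation in initialization or readout.

All our constructions are deterministic and exact. All our lower bounds allow sampling with error probability $1/3$. The notation $\widetilde\Theta$ hides powers of $\log n$.

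## 3 What an Edit Is Worth

An **edit** is a change of one cell in one round. Suppose that every run makes at most $R$ edits, where $1\le R\le Tq$. An edit carries information through its value, its position and its time. The total is measured, up to a constant factor, by

$$\Phi=R\log\frac{2Tq}{R}.$$

Monotonic decoding has budget $R=q$, so $\Phi=q\log(2T)$. Unrestricted revision has budget $R=Tq$, so $\Phi=Tq$. The same threshold governs both cases and all other edit budgets.

**Theorem 1 (The cost of parity).** *Let $T$ and $q$ be polynomially bounded.*

1. *A token model computing parity must have*
$$\Phi=\Omega\!\left(\frac{n}{\log^{d-1}n}\right)\qquad\text{and}\qquad T=\Omega\!\left(\frac{\log n}{\log\log n}\right).$$
2. *With large enough constants, these two conditions are sufficient. If $R\le q$, the model can be monotonic.*
3. *The minimum number of LS-MDM rounds for parity is $(1+o(1))\dfrac{\log n}{d\log\log n}$.*

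The proof occupies Sections B.2–B.4.

**Waiting has a precise value.** A monotonic cell can test a different condition in every round and fire when one holds. This saves a factor of order $\log T$ in workspace, and no planner saves more. Given polynomially many rounds, the smallest monotonic canvas for parity therefore has $\Theta(n/\log^dn)$ cells.

## 4 When the Key Does Not Fit

Parity needs only one running bit. Recalling a stored fact can require many computed bits to be available together. For a table $g:\{0,1\}^\ell\to\{0,1\}$ and blocks $x^{(1)},\dots,x^{(\ell)}$ of length $b$, define

$$\mathrm{LOOK}_{g,b}(x)=g\big(\mathrm{PARITY}(x^{(1)}),\dots,\mathrm{PARITY}(x^{(\ell)})\big).$$

The $\ell$ parities form the **key**. We choose blocks slightly too long for one round to reduce to one bit. A latent round can still store each parity redundantly, in a form that the next round reads at no cost in depth. Adding checksums on the rest of the input gives our main result.

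**Theorem 2 (Two latent rounds).** *For every fixed $d\ge2$ and $k\ge2$, there are functions $f_n:\{0,1\}^n\to\{0,1\}$ with the following properties.*

1. *An LS-MDM computes $f_n$ in two rounds of depth $d$ and size $n^{k+o(1)}$.*
2. *Every token model for $f_n$ with depth-$d$ rounds of any polynomial size satisfies*
$$Tq\,a^q=\Omega(n^k)\qquad\text{and}\qquad Tq=\Omega(n/\log^dn).$$
*A monotonic model with polynomially many rounds needs $q=\Omega(n/\log^{d+1}n)$.*
3. *For $3\le q\le n$, the optimal number of $\mathrm{MDM}_{\mathrm{rev}}$ rounds is*
$$\widetilde\Theta\!\left(\frac{n^k}{a^q}+\frac nq\right).$$

The proof is in Sections B.5–B.6. While the first term dominates, each additional token divides the cost by about $a$. Afterwards, halving the cost takes about twice as many tokens.

**A larger model does not help.** We randomly fix most of the input while leaving every key attainable. For a given round and canvas, each bit of the next canvas then becomes a decision tree of constant expected size, whatever the polynomial size of the original circuit. These $O(Tq\,a^q)$ trees describe most of the table, which is impossible for a typical table unless $Tq\,a^q=\Omega(2^\ell)$.

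**Polynomial gaps are the largest possible.** Two rewritable tokens can simulate any constant number of latent rounds in polynomial time (Proposition 11). The task in Theorem 2 depends on $d$. If the number of latent rounds may grow, however slowly, a single task gives the $n^k$ bound against every constant depth (Corollary 12).

The table in Theorem 2 is chosen by counting. Supplying it as part of the input gives an explicit task, the function of Andreev (1987).

**Theorem 3 (An explicit task).** *For Andreev's function on $n$ bits, the optimal number of LS-MDM rounds is $(1+o(1))\log n/(d\log\log n)$, attained with $n^{1+o(1)}$ gates per round. For $3\le q\le n$, the optimal number of $\mathrm{MDM}_{\mathrm{rev}}$ rounds is $\widetilde\Theta(n^2/a^q+n/q)$.*

Section B.7 gives the definition and proof.

## 5 Discussion

A small canvas imposes two costs. It limits the information extracted from the input in each round, which produces the term $n/q$. It also limits how much of the model's stored knowledge can be addressed by computed values, which produces the term $n^k/a^q$. Parity exhibits only the first cost, and the second can be far larger.

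Like RRM's results, ours concern nonuniform $\mathrm{AC}^0$ rounds. The constructions are circuits, and we make no claim about training or about rounds with threshold gates. The superlinear bounds apply to canvases of $O(\log n)$ cells. Whether latent state can save superlinearly many rounds against $n^{\varepsilon}$ rewritable cells remains open.

## A Related Work

**Rounds and workspace in diffusion models.** RRM supplies our model, the comparison with latent state, and the idea of counting canvas trajectories. It also proves that parity needs $\Omega(\log n/\log\log n)$ latent rounds by unrolling. We keep the constant in that argument and match it. Svete & Sabharwal (2026) relate MDMs to padded looped Transformers, and Jiang et al. (2026) show that revision helps sampling. Zhang et al. (2026) study sampling of input–output pairs for regular languages outside $\mathrm{AC}^0$. Without revision, they obtain $\Theta(\log n/\log\log n)$ rounds with constant extra workspace, and an $n/\mathrm{polylog}\,n$ workspace bound for constant rounds. These results do not give superlinear round bounds for revising models.

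**Compression games.** A token model yields an interactive $\mathrm{AC}^0$ compression protocol with $O(Tq)$ bits. The near-linear parity bound for revision is thus, in substance, due to Chattopadhyay & Santhanam (2012). Oliveira & Santhanam (2015) treat circuits with modular gates. Moreover, inserting the correlation bound of Impagliazzo et al. (2012) and Håstad (2014) into RRM's trajectory test gives $\Phi=\Omega(n/\log^dn)$. Theorem 1 adds the last logarithmic factor for every edit budget, along with matching constructions. The expression $q\log T$ also occurs as the capacity of write-once memory (Rivest & Shamir, 1982). Compression cost never exceeds $n$, so it cannot yield Theorem 2 or 3.

**Restrictions and hard tables.** Composing a hard table with parities, restricting, and counting is the method of Andreev (1987). Average-case versions appear in Komargodski et al. (2013) and Kane & Williams (2016). Near-quadratic bounds are known for branching programs that read single input bits (Nechiporuk, 1966) and for De Morgan formulas with $\mathrm{AC}^0$ leaves (Kabanets et al., 2020). We apply Andreev's method to a canvas whose transitions are arbitrary polynomial-size depth-$d$ circuits. The new conclusions are an arbitrary polynomial bound for a two-round task, independent of the polynomial size of the transitions, and its matching dependence on the canvas size.

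## B Formal Model and Proofs

### B.1 Conventions and cited facts

Logarithms are binary and $n$ is sufficiently large. Circuits have unbounded fan-in AND and OR gates over literals and constants, and size counts gates. Negating a circuit preserves its size and depth. A $\Pi_d$ circuit has depth at most $d$ and is an AND of OR gates, possibly of fan-in one.

A token model starts at $z_0=\perp^q$ and computes $z_t=F_t(x,z_{t-1})$ for $t=1,\dots,T$. Symbols have a fixed injective code of $c_0$ bits. Each $F_t$ has depth at most $d$ and size at most $s$. The answer is a designated cell of $z_T$. We take $T,q,s\le n^c$ for an arbitrary constant $c$. Hidden constants may depend on $c,d,k,V$. A sampling model also reads random bits, and it obeys its edit budget for every value of them.

Our latent constructions have $n+1$ state bits, initially zero, and the last bit is the answer. The latent lower bound permits any polynomial state, with polynomial-size, constant-depth initialization and readout.

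The **trajectory** of an input is $(z_0,\dots,z_T)$. It is determined by the times, positions and values of its edits. The number $N$ of trajectories of a deterministic model therefore satisfies

$$N\le\sum_{i\le R}\binom{Tq}{i}a^i\le\left(\frac{eaTq}{R}\right)^R,\qquad\text{so}\qquad\log(2N)=O(\Phi).\tag{1}$$

Let $\sigma(f,x)$ count the coordinates whose flip changes $f(x)$. Its mean over uniform $x$ is the average sensitivity. Let $\mathrm{DT}(f)$ denote decision-tree depth. A $p$-random restriction $\rho$ independently leaves each variable free with probability $p$, and otherwise fixes it uniformly.

**Fact A (Criticality).** *For each fixed $\delta\ge1$ there is $\lambda_\delta(s)=O(\log^{\delta-1}s)$, with $\lambda_\delta(s)\ge1$, such that every depth-$\delta$ circuit $f$ of size at most $s$, where $s\ge2$, satisfies*
$$\Pr_\rho[\mathrm{DT}(f|_\rho)\ge t]\le(p\lambda_\delta(s))^t$$
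*for all $p\in[0,1]$ and integers $t\ge1$.*

This is the formulation of Rossman (2019). It follows from Harsha et al. (2023, Theorem 1.1) by unfolding the circuit into a formula. The case $\delta=1$ is the switching lemma for width one (Håstad, 1986).

**Fact B (Boppana, 1997).** *There is an absolute constant $\kappa$ such that circuits of depth $\delta\ge2$ and size $s\ge2$ have average sensitivity at most $(\kappa\log s)^{\delta-1}$.*

We also use the standard parity circuit. For $L\ge2$, the parity of at most $L^{d-1}$ bits and its negation both have $\Pi_d$ circuits of size $O(L^{d-1}2^L)$. To obtain them, take a parity tree with $d-1$ levels and fan-in $L$, expand the levels alternately as CNFs and DNFs, and merge adjacent gates of the same type.

Given $j$ blocks of at most $L^{d-1}$ bits and a pattern $\alpha\in\{0,1\}^j$, let $E_\alpha$ test whether the block parities equal $\alpha$. A conjunction of $\Pi_d$ circuits is $\Pi_d$, so $E_\alpha$ is $\Pi_d$. Exactly one test holds, and the total parity is the parity of its pattern.

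### B.2 Sensitivity along a trajectory

**Lemma 4 (Sensitivity of a family).** *Let $\mathcal F$ consist of at most $M$ circuits of depth $\delta$ and size at most $s$, and put $\lambda=\lambda_\delta(s)$. If $x$ is uniform on a subset of the cube of density at least $2^{-\mu}$, then*
$$\mathbb E\max_{f\in\mathcal F}\sigma(f,x)\le4\lambda\big(\mu+\log(2M)\big).$$

*Proof.* Put $p=1/(4\lambda)$. Generate $\rho$ by drawing $y$ uniformly from the whole cube and freeing each coordinate with probability $p$. On the path of $y$, a decision tree for $f|_\rho$ must query every free coordinate that is sensitive at $y$. Given $y$, the number of these is binomial with parameters $\sigma(f,y)$ and $p$. Since $2^p\le1+p$, Fact A gives

$$\mathbb E\,2^{p\sigma(f,y)}\le\mathbb E(1+p)^{\sigma(f,y)}\le\mathbb E\,2^{\mathrm{DT}(f|_\rho)}\le\sum_{t\ge0}(2p\lambda)^t=2.$$

Summing over $\mathcal F$ and conditioning on the subset gives $\mathbb E\,2^{p\max_f\sigma(f,x)}\le2^\mu\cdot2M$. Jensen's inequality finishes the proof. □

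Testing a whole trajectory takes depth $d+1$ and would lose a logarithm. The next proof avoids this by testing only the bits that change.

**Theorem 5 (Edit bound).** *A Boolean function computed by a deterministic token model has average sensitivity $O(\Phi\log^{d-1}n)$.*

*Proof.* Fix an input $x$. Along its trajectory, code bits change at most $c_0R$ times. For a change of code bit $i$ in round $t$, form the circuit

$$C_{t,i}(y)=\big[F_t(y,z_{t-1}(x))_i=z_t(x)_i\big].$$

This is an output of $F_t$, or its negation, with the canvas fixed. It has depth at most $d$, depends on $x$ only through the trajectory, and is true at $y=x$.

Let $G_x$ be the conjunction of those $C_{t,i}$ whose output is not an OR gate. After merging top gates, $G_x$ has depth at most $d$ and polynomial size. There are at most $N$ possibilities for $G_x$.

For each remaining $C_{t,i}$, descend from the output through nodes true at $x$, stopping at the first node that is not an OR gate. This node implies $C_{t,i}$. It is a literal, a constant, or an AND gate of depth at most $d-1$. Let $H_x$ be the conjunction of the selected nodes. It has depth at most $d-1$ and polynomial size, and there are at most $N(s+2n+1)^{c_0R}$ possibilities for it.

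Both circuits are true at $x$, and together they imply every $C_{t,i}$. Lemma 4 and (1) yield

$$\begin{aligned}
\mathbb E\,\sigma(G_x,x)&=O\big(\log^{d-1}n\cdot\log(2N)\big)=O(\Phi\log^{d-1}n),\\
\mathbb E\,\sigma(H_x,x)&=O\big(\log^{d-2}n\cdot(\log(2N)+R\log n)\big)=O(\Phi\log^{d-1}n).
\end{aligned}$$

Now take adjacent inputs with different answers. Let $t$ be the first round after which their canvases differ, and let $i$ be a differing code bit. The preceding canvases agree, so exactly one of the two inputs changes bit $i$ in round $t$. Call it $x$, call the other $y$, and charge the edge to $x$.

The circuit $C_{t,i}$ belonging to $x$ is false at $y$. Hence the edge is sensitive for $G_x$ or $H_x$. At most $\sigma(G_x,x)+\sigma(H_x,x)$ edges are therefore charged to $x$. The average sensitivity is twice the mean charge. □

**Proof of Theorem 1(1).** Fix the random bits so that the model agrees with parity on at least two thirds of the inputs. At least one third of the cube's edges then have two correct endpoints, so the average sensitivity is at least $n/3$. Here and below, an output other than 1 is read as 0. Theorem 5 gives the bound on $\Phi$.

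Unrolling the model gives a polynomial-size circuit of depth $dT+O(1)$. Fact B implies $n/3\le(O(\log n))^{dT+O(1)}$, and hence

$$T\ge(1-o(1))\frac{\log n}{d\log\log n}.\tag{2}$$

The same unrolling proves (2) for LS-MDMs. □

### B.3 Spending the edit budget

**Lemma 6 (Guarded writes).** *For symbols $u,v$ and a $\Pi_d$ circuit $C$, the update "if this cell holds $u$ and $C$ is true, write $v$" has depth at most $d$.*

*Proof.* The guard $C'=C\wedge[\text{cell}=u]$ is $\Pi_d$. Each code bit $y$ is unchanged, becomes $y\vee C'$, or becomes $\neg(\neg y\vee C')$. To OR a literal with $C'$, add that literal to every OR gate directly below the top. This adds no layer. □

If a cell is known to hold one of two given symbols, a single literal of its code tells which.

**Proof of Theorem 1(2).** Put $L=\lfloor\log n\rfloor$ and $\beta=L^{d-1}$. With large enough constants, the hypotheses give $\Phi\beta\ge128n$ and $T/2\ge\lceil\log_Ln\rceil+2$. Since $\Phi=O(R\log n)$, they also give $R\to\infty$.

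*Case $R\le16q$.* Set

$$r=\lfloor R/64\rfloor,\qquad h=\lfloor q/(2r)\rfloor,\qquad j=\big\lfloor\log(h\lfloor T/2\rfloor)\big\rfloor.$$

Then $r\le q/4$ and $h\lfloor T/2\rfloor\ge(q/4r)(T/4)\ge4Tq/R$. Thus $j\ge\log(2Tq/R)$ and $rj\beta\ge\Phi\beta/128\ge n$.

Divide the input into at most $\min(r,n)$ groups, each with $j$ possibly empty blocks of at most $\beta$ bits. Give each group $h$ cells. Assign every odd pattern $\alpha\in\{0,1\}^j$ its own pair of a cell and a round among the first $\lfloor T/2\rfloor$. At that pair, execute "if $\perp$ and $E_\alpha$, write 1". An odd group makes exactly one edit, and an even group makes none.

In one further round, record the OR of each group's cells in a fresh cell, with $\perp$ representing 0. Combine these values by a parity tree with fan-ins between 2 and $L$ and depth at most $\lceil\log_Ln\rceil$, using a fresh cell for each internal node. The root is the answer cell. A last round writes 0 there if it is still masked.

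The model is monotonic. It uses at most $rh+2r\le q$ cells, $3r\le R$ edits, and $T$ rounds.

*Case $R>16q$.* Set

$$r=\lfloor R/(16q)\rfloor,\qquad w=\lfloor T/(2r)\rfloor,\qquad j=\lfloor\log(w-1)\rfloor.$$

Since $w-1\ge8Tq/R-2\ge4Tq/R$, we again have $j\ge\log(2Tq/R)$. Hence $qrj\beta\ge\Phi\beta/32\ge n$.

Initialize $\min(q,n)$ cells to 0 and run $r$ windows of $w$ rounds. Partition the input so that each cell receives $j$ blocks of at most $\beta$ bits in each window. Within a window, a cell performs these steps:

1. For each odd $\alpha$ in turn: if the cell is 0 and $E_\alpha$ holds, write $\perp$.
2. For each odd $\alpha$ in turn: if the cell is 1 and $E_\alpha$ holds, write 0.
3. If the cell is $\perp$, write 1.

This takes $2^j+1\le w$ rounds and at most two edits. It toggles the cell exactly when the assigned bits have odd parity.

Finally combine the cells by a parity tree as above, with each node overwriting its first child. This takes at most $\lceil\log_Ln\rceil$ rounds and fewer than $q$ edits. The totals are at most $T$ rounds and $2q+2rq\le R$ edits.

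In both cases, Lemma 6 and the standard parity circuit give depth $d$ and polynomial size. □

### B.4 Latent parity

Say that a bit $y$ is stored in **spread form** if there are state bits $(u_\alpha)_{\alpha\in\{0,1\}^j}$, exactly one of them is 1, and $y$ is the parity of its index.

**Lemma 7 (Spread form).** *A circuit of depth at least one can read spread bits in place of ordinary inputs with no additional gates or depth. For $2\le L\le\log n$ and $j\le\log n$, one round can store the parity of up to $jL^{d-1}$ ordinary or spread bits in spread form, using $2^j$ state bits.*

*Proof.* For $v\in\{0,1\}$,

$$[y=v]=\bigvee_{\alpha\text{ of parity }v}u_\alpha=\bigwedge_{\alpha\text{ of parity }1-v}\neg u_\alpha.$$

Use the first expression where the literal enters an OR gate and the second where it enters an AND gate, and merge. For the second claim, store the tests $E_\alpha$. □

**Proof of Theorem 1(3).** The lower bound is (2). For the upper bound, take $L=\lfloor\log n/\log\log n\rfloor$.

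First repeatedly replace groups of $L$ bits by their parities. After $\lceil(L+1)/\log L\rceil=o(\log n/\log\log n)$ rounds, at most $n/2^L$ values remain. There is now room to store each value in $2^L$ bits.

Next apply Lemma 7 with $j=L$ in every round, replacing groups of $L^d$ values by one spread value. A single value remains after at most $\lceil\log n/(d\log L)\rceil$ rounds, and one more round writes it as an ordinary bit. Since $\log L=(1-o(1))\log\log n$, the total is as claimed. Since $2^L=n^{o(1)}$, each round has $n^{1+o(1)}$ gates. □

### B.5 Table lookup

Throughout this section, $\ell=\Theta(\log n)$ and $\ell b\le n$. Fix a universal machine. Call $g:\{0,1\}^\ell\to\{0,1\}$ **hard** if no program of at most $2^\ell/100$ bits prints a table agreeing with $g$ on at least three fifths of its entries.

A Hamming ball of relative radius $2/5$ contains at most $2^{0.98\cdot2^\ell}$ tables, because the binary entropy of $2/5$ is below $0.98$. Thus all but a $2^{1-2^\ell/100}$ fraction of tables are hard. Hardness does not depend on any token model.

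**Theorem 8 (Lookup lower bound).** *Let $g$ be hard, and suppose that a sampling token model computes $\mathrm{LOOK}_{g,b}$. Put $\lambda=\lambda_d(s)$.*

1. *If $b\ge4\lambda\ln^2(20\ell)$, then $Tq\,a^q=\Omega(2^\ell)$.*
2. *If $b\ge\sqrt n$, then $Tq\,a^q=\Omega\big(2^\ell b/(\log^dn\,\log\log n)\big)$.*

*Proof.* Put $p=\ln(20\ell)/b$. In both cases $p\lambda\le1/(4\ln(20\ell))\le1/4$. Draw the model's random bits and an independent $p$-random restriction $\rho$. We bound three bad events.

*A block has no free variable.* This has probability at most $\ell e^{-pb}=1/20$. Otherwise, define an input $x^\rho(y)$ for each key $y\in\{0,1\}^\ell$ as follows. Keep the first free variable of each block, set the other free variables to 0, and choose the kept variable so that block $i$ has parity $y_i$. Every coordinate of $x^\rho(y)$ is a constant or a literal of $y$.

*The trees are large.* There are $M=c_0Tq\,a^q$ functions $x\mapsto F_t(x,z)_i$, one for each round, canvas and code bit. Choose a minimum-depth decision tree for each under $\rho$, and let $S$ be their total number of internal nodes. By Fact A, each tree contributes in expectation at most

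$$\mathbb E\big[2^{\mathrm{DT}}-1\big]=\sum_{t\ge1}2^{t-1}\Pr[\mathrm{DT}\ge t]\le\frac{p\lambda}{1-2p\lambda}\le2p\lambda.$$

Thus, except with probability $1/20$,

$$S\le40p\lambda M.\tag{3}$$

*Too many answers are wrong.* For each $\rho$ that leaves a free variable in every block, the expected fraction of keys $y$ answered incorrectly on $x^\rho(y)$ is at most $1/3$. By Markov's inequality, this fraction exceeds $2/5$ with probability at most $5/6$.

With probability at least $1/15$, none of these events occurs. For such an outcome, substitute $x^\rho(y)$ into the trees. They become trees in $y$ that are no larger. Running the model then defines a table $g'$ that agrees with $g$ on at least three fifths of the keys. Every program printing $g'$ must have more than $2^\ell/100$ bits.

For the first claim, describe $g'$ by giving $\ell,T,q$, the answer position, and all $M$ trees. A tree with $\nu$ internal nodes takes $O(1+\nu\log\ell)$ bits. By (3) and $p\lambda\log\ell=O(1)$, the total length is

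$$O(M+S\log\ell+\log\ell)=O(M+\log\ell).$$

Hence $M=\Omega(2^\ell)$.

For the second claim, we avoid describing constant transitions. We may assume $a^q\le2^\ell b=n^{O(1)}$, since otherwise the claim is immediate. The $Ta^{2q}$ indicators $[F_t(x,z)=z']$ have depth $d+1$ and polynomial size. As $p\le n^{-1/2+o(1)}$, Fact A and a union bound give a constant $D$ such that all of them have decision-tree depth at most $D$ under $\rho$, with probability $1-o(1)$. Choose an outcome with this property that also avoids the three bad events.

A successor $z'$ of $(t,z)$ that occurs for some key now occurs for at least a $2^{-D}$ fraction of keys. Each pair $(t,z)$ therefore has at most $2^D$ successors. Call the pair *live* if it has more than one. A live pair has a nonconstant bit tree, so there are at most $S$ live pairs.

From any other pair, the computation follows a fixed path to a live pair or to a final answer. To describe $g'$, it thus suffices to give a starting pointer and, for each successor of each live pair, its indicator tree and a pointer to the next live pair or answer. Each tree and pointer takes $O(\log n)$ bits. Consequently $(S+1)\log n=\Omega(2^\ell)$. Combining this with (3) and $p\lambda=O(\log^{d-1}n\,\log\log n/b)$ proves the claim. □

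**Lemma 9 (Lookup upper bound).** *For $q\ge3$, an $\mathrm{MDM}_{\mathrm{rev}}$ with depth-two rounds of size $O(\ell2^\ell)$ computes $\mathrm{LOOK}_{g,b}$ in $O\big(\ell b(1+2^\ell/a^q)\big)$ rounds. The table may be fixed or supplied in the input.*

*Proof.* Reserve an answer cell, an accumulator and a flag. Let $h=\min(\ell,\lfloor(q-3)\log a\rfloor)$, and use $\lceil h/\log a\rceil$ other cells as an $h$-bit register. Together these cells have $O(2^h)$ configurations. Any update of them that reads one input bit, chosen according to the round and configuration, is a DNF with $O(2^h)$ terms per code bit.

Compute the first $h$ key bits in the accumulator, reading one input bit per round, and store them in the register. Then go through all $2^{\ell-h}$ possible suffixes in an order fixed by the round index. For each suffix, recompute the remaining key bits and use the flag to record whether all of them match. If they do, write the table entry indexed by the register and that suffix into the answer cell.

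Exactly one suffix matches. The time is $O(\ell b\,2^{\ell-h})$, and $2^{\ell-h}\le\max(1,\,2a^3\cdot2^\ell/a^q)$. □

### B.6 Two-round separation

Put

$$L=\lfloor\log n\rfloor,\quad\beta=L^{d-1},\quad\ell=\lceil k\log n\rceil,\quad b_1=\beta\lceil\sqrt L\rceil,\quad b_2=\beta^2\lfloor\log L\rfloor.$$

Write the input as $(u,v)$, where $u$ has $\ell b_1$ bits and $v$ has $n'=n-\ell b_1\ge n/2$ bits. Divide $v$ into $\mu=\lceil n'/b_2\rceil$ nonempty blocks of at most $b_2$ bits. Let $\mathrm{EVEN}(v)=1$ when all these blocks have even parity. For a hard table $g$, define

$$f_n(u,v)=\mathrm{LOOK}_{g,b_1}(u)\wedge\mathrm{EVEN}(v).$$

**Lemma 10 (Checksums).** *A sampling token model for $\mathrm{EVEN}$ has $\Phi=\Omega(n/\log^dn)$.*

*Proof.* The accepting set $U$ has density $2^{-\mu}$, and every neighbor of a point in $U$ lies outside $U$. Draw $v\in U$ and a coordinate $i$ uniformly. Using the same random bits on both inputs, the model is correct on $v$ and on its $i$-th neighbor with probability at least $1/3$. Fix random bits for which this remains true.

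For each trajectory, the set of inputs following it is a conjunction of $c_0Tq$ depth-$d$ conditions. This is RRM's trajectory test, and it has depth $d+1$ and polynomial size. Inputs with different answers have different trajectories. Applying Lemma 4 to these $N$ tests on $U$ therefore gives

$$n'/3\le O(\log^dn)\big(\mu+\log(2N)\big).$$

Since $2d-2\ge d$, we have $\mu=O\big(n/(\log^{2d-2}n\,\log\log n)\big)=o(n/\log^dn)$. The claim follows from (1). □

**Proof of Theorem 2.** *Latent construction.* The first round stores each key bit in spread form, by Lemma 7 with $j=\lceil\sqrt L\rceil$. It also splits each block of $v$ into at most $\beta$ groups of at most $\beta\lfloor\log L\rfloor$ bits, and stores each group's parity in spread form with $j=\lfloor\log L\rfloor$. Since $\beta\ge L$, the number of state bits used is at most

$$\ell\,2^{\lceil\sqrt L\rceil}+\mu\beta L=O(n/\log L)\le n.$$

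The second round evaluates a CNF for $g$, with at most $2^\ell$ clauses, on the key bits. For each block of $v$, it also evaluates the $\Pi_d$ test that the block's at most $\beta$ stored values have even parity. The conjunction of all these circuits is $\Pi_d$, and reading spread bits adds no depth. The parity circuits in both rounds use $n^{2+o(1)}$ gates, and the CNF uses $O(n^k)$.

*Lower bounds.* Fixing $v=0$ leaves $\mathrm{LOOK}_{g,b_1}$. For every polynomial $s$,

$$4\lambda_d(s)\ln^2(20\ell)=O\big(\beta(\log\log n)^2\big)=o(b_1).$$

Theorem 8(1) therefore gives $Tq\,a^q=\Omega(n^k)$.

A hard table is not identically zero, so some fixing of $u$ leaves $\mathrm{EVEN}$. Lemma 10 with $R=Tq$ gives $Tq=\Omega(n/\log^dn)$. For a monotonic model, $R=q$ gives $q\log(2T)=\Omega(n/\log^dn)$, and hence $q=\Omega(n/\log^{d+1}n)$.

*The tradeoff.* If $a^q\le n^k$, then $q=O(\log n)$, and the first lower bound gives $T=\Omega(n^k/(a^q\log n))$. Otherwise $n^k/a^q<1\le n/q$. Together with the second lower bound, this proves $T=\widetilde\Omega(n^k/a^q+n/q)$.

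For the upper bound, compute the lookup in $\widetilde O(1+n^k/a^q)$ rounds by Lemma 9. Reuse the other cells as $\lfloor(q-1)/2\rfloor$ pairs, each consisting of an accumulator and a flag, and share the blocks of $v$ evenly among the pairs. Each pair reads one bit per round and clears its flag on finding an odd block. After $O(n/q+b_2)$ rounds, one AND combines the flags with the lookup result. □

**Proposition 11 (No superpolynomial gap).** *Every Boolean function computed by a constant-round LS-MDM is computed by an $\mathrm{MDM}_{\mathrm{rev}}$ with $q=2$ in polynomially many rounds.*

*Proof.* Unrolling places the function in $\mathrm{AC}^0\subseteq\mathrm{NC}^1$. By Barrington (1986), every function in $\mathrm{NC}^1$ has a width-five branching program of polynomial length that reads one input bit per step. Two cells have $a^2\ge9$ configurations, so they can hold its state. Each step, and the final writing of the answer, is a constant-size DNF. □

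**Corollary 12 (All depths at once).** *Fix $k\ge2$ and an integer function $r(n)\to\infty$. Some task is computed by an LS-MDM in $r(n)$ rounds of depth two, yet requires $Tq\,a^q=\Omega(n^k)$ from polynomial-size token models of every constant depth.*

*Proof.* With $L,\ell,g$ as above, take $\mathrm{LOOK}_{g,b}$ for $b=\min(L^{r-1},\lfloor n/\ell\rfloor)$. Parity trees of fan-in $L$ compute the key in $r-1$ rounds, and a CNF evaluates the table in one more. Since $b$ eventually exceeds every fixed power of $\log n$, Theorem 8(1) applies at every constant depth. □

### B.7 Explicit separation

Let $\ell=\lfloor\log(n/2)\rfloor$ and $b=\lfloor n/(2\ell)\rfloor$. Andreev's function reads a table $g$ from the first $2^\ell$ input bits and applies $\mathrm{LOOK}_{g,b}$ to the next $\ell b$ bits. Any remaining bits are ignored.

**Proof of Theorem 3.** Fixing the table to parity leaves the parity of $\ell b=\Theta(n)$ bits. Theorem 1 then gives the latent lower bound and $Tq=\Omega(n/\log^{d-1}n)$. Fixing a hard table and applying Theorem 8(2) gives

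$$Tq\,a^q=\Omega\!\left(\frac{n^2}{\log^{d+1}n\,\log\log n}\right).$$

As in Section B.6, these bounds imply $T=\widetilde\Omega(n^2/a^q+n/q)$.

For the latent upper bound, run the construction of Section B.4 on all $\ell$ blocks in parallel. Then select the table entry with a DNF of $2^\ell$ terms. Since $\log b=(1-o(1))\log n$, the round count and size are as stated.

For the token upper bound, Lemma 9 gives $O(n^2/a^q+n)$ rounds, which suffices when $q\le2\ell$. For larger $q$, assign $\lfloor(q-1)/\ell\rfloor$ cells to each block. Each cell accumulates the parity of its share of the block, one bit per round. Binary trees then produce the key, and the same DNF selects the answer. This takes $O(n/q+\log n)$ rounds. □
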